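\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\proof}{\noindent{\bf Proof:} }
\newcommand{\cqfd}{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of the First Order Bias Estimates\\[3pt]
for Feynman-Kac Particle Models}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Chan, Del Moral and Jasra proved that the forward and backward particle approximations
of a Feynman-Kac measure have a relative bias of order $n/N$, where $n$ is the time
horizon and $N$ the number of particles. Their estimate is two-sided and holds on path
space, for unbounded functions. This article gives a short, self-contained proof, in
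which both bounds come from one deterministic inequality and no moment estimate or
expansion is needed. The result is also stronger: the law of a particle is within a
factor $(1+(\rho-1)/N)^n$ of its target for every $N\geq1$, where $\rho$ is the
regularity constant of the model. The constant in the first order bound drops from order
$\rho^6$ to order $\rho$, and the lower bound is optimal. The same argument yields their
propagation of chaos estimates.
\end{abstract}

\section{Introduction}

A Feynman-Kac measure is the law of a Markov chain reweighted by a product of potential
functions. Filtering and smoothing distributions are the standard examples, and many
others are described in \cite{d-2004,d-2013}. These measures are usually computed by
evolving $N$ particles through $n$ steps of selection and mutation. A path is then
obtained either by following the ancestors of a particle or by sampling backwards
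through the successive populations \cite{dds}.

The main theorem of Chan, Del Moral and Jasra \cite[Theorem 3.3]{cdj} (see also
\cite{dj}) states that the law of this path lies between $1-c_1n/N$ and $1+c_2n/N$ times
the target measure. Huggins and Roy \cite{hr}, building on \cite{alv}, obtain a lower
bound of this type from particle systems with a frozen path, under a one-sided
assumption and allowing adaptive resampling. Recent total variation estimates can be
found in \cite{golowich,zl}. Neither a lower bound nor a total variation estimate
controls the bias of all integrable functions; for that, one needs the upper bound.

The work in \cite{cdj} lies in estimating the mean of a ratio of two empirical averages
(Lemma A.1 and Proposition A.2 there). The authors condition on one particle and bound
the resulting shift in the mean of the denominator. They expand the reciprocal of the
denominator to second order, bound the remainder by a variance computation over the
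other $N-1$ particles, and combine these errors for $N$ large enough.

We show that all of these steps can be dropped. The mean of the ratio is an integral
against a weight $w$, and there is no need to evaluate $w$, even approximately. Moving
one particle changes the denominator by a factor of at most $1+(\rho-1)/N$, so $w$ is
constant up to that factor. The constant is known, because the ratio equals $1$ when
numerator and denominator coincide. This gives the upper and the lower bound together,
for every $N$ (Lemma~\ref{ratio}). Applied to $q$ particles, the same observation proves
the propagation of chaos estimates of \cite[Theorem 3.5]{cdj} without the coalescent
semigroups and Stirling numbers of Appendices B and C of that article. We do not discuss
its results on the particle Gibbs sampler.

The remaining ingredients are known. The interpolation in time along the Feynman-Kac
semigroup is the one used in \cite{cdj}, and is standard \cite{d-2004}. The formula for
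$w$ is the classical expression for the law of a sampling-importance resampling draw;
see \cite{sbh}, and \cite[Lemma 1]{verdun}, where Jensen's inequality gives a bound that
implies the lower half of Lemma~\ref{ratio}. The equality of the forward and backward
means is quoted in \cite{cdj} from Del Moral, Kohn and Patras \cite{dkp}; we prove it
here by the usual factorization behind backward sampling (see e.g.~\cite{cs}). To our
knowledge, the new point is to bound $w$ by its oscillation and its normalization alone.

Section~\ref{sec:fk} fixes the notation. Section~\ref{sec:mf} describes the particle
models and states the main result, Theorem~\ref{main}, which is proved in full in
section~\ref{sec:semi}. The appendix contains two complements that this proof does not
use: the extension to $q$ particles and an example showing optimality.

\section{Feynman-Kac Measures and Semigroups}\label{sec:fk}

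\subsection{Notation}

All functions are measurable, and non-negative ones may take the value $+\infty$. For a
measure $\mu$, a kernel $Q$ and a function $f$ we write $\mu(f)=\int f\,d\mu$,
$Q(f)(x)=\int Q(x,dy)f(y)$ and $\mu Q(f)=\mu(Q(f))$. The empirical measure of
$x=(x^1,\ldots,x^N)$ is $m(x)=\frac1N\sum_{i=1}^N\delta_{x^i}$.

\subsection{Feynman-Kac Models}

The data are measurable spaces $S_n$, a probability measure $\eta_0$ on $S_0$, Markov
transitions $M_n$ from $S_{n-1}$ into $S_n$, and bounded potentials $G_n>0$ on $S_n$. Put
$$
Q_n(x,dy)=G_{n-1}(x)M_n(x,dy),\qquad Q_{p,n}=Q_{p+1}\cdots Q_n,\qquad Q_{n,n}=Id .
$$
For a probability measure $\mu$ on $S_p$, define
$$
\Phi_{p,n}(\mu)(f)=\frac{\mu(Q_{p,n}(f))}{\mu(Q_{p,n}(1))},\qquad \Phi_{p+1}=\Phi_{p,p+1}.
$$
The Feynman-Kac measure at time $n$ is $\eta_n=\Phi_{0,n}(\eta_0)$. Since normalizing
constants cancel,
\begin{equation}\label{flow}
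\Phi_{p+1,n}\circ\Phi_{p+1}=\Phi_{p,n}\qquad(0\leq p<n).
\end{equation}

The model is the \emph{historical version} of a model $(S'_n,G'_n,M'_n)$ when
$S_n=S'_0\times\cdots\times S'_n$, $G_n(x_0,\ldots,x_n)=G'_n(x_n)$, and $M_n$ appends to
the path $(x_0,\ldots,x_{n-1})$ a point with law $M'_n(x_{n-1},\cdot)$. We write
$\Phi'_n$ for the one step maps of the primed model.

\section{Mean Field Particle Approximations}\label{sec:mf}

\subsection{The Forward and Backward Models}

The particle system is the Markov chain $\xi_p=(\xi_p^1,\ldots,\xi_p^N)\in S_p^N$ in
which, given the earlier generations, the $\xi_p^i$ are independent with common law
$\mu_p$, where
\begin{equation}\label{particles}
\mu_0=\eta_0,\qquad \mu_{p+1}=\Phi_{p+1}(m(\xi_p)).
\end{equation}
The forward approximation of $\eta_n$ is $m(\xi_n)$.

Whenever the backward approximation is mentioned we assume, as in \cite{cdj}, that the
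model is historical and that
$$
G'_{p-1}(x)M'_p(x,dy)=H'_p(x,y)\,\nu'_p(dy)
$$
for some densities $H'_p$ and reference measures $\nu'_p$. Let $\xi_p^{\prime i}$ be the
endpoint of the path $\xi_p^i$. The backward approximation is the measure on $S_n$ given by
\begin{equation}\label{backward}
m(\xi'_n)\HH_{n,m(\xi')}\big(d(y_0,\ldots,y_n)\big)
=m(\xi'_n)(dy_n)\prod_{p=1}^n
\frac{m(\xi'_{p-1})(dy_{p-1})\,H'_p(y_{p-1},y_p)}{m(\xi'_{p-1})\big(H'_p(\cdot,y_p)\big)} .
\end{equation}

\subsection{A Two-Sided Bias Estimate}

The only assumption is the condition (A1) of \cite{cdj}.

\begin{itemize}
\item[({\bf A1})] Each horizon $n$ admits a constant $1\leq\rho_n<\infty$ such that
$$
Q_{p,k}(1)(x)\leq\rho_n\,Q_{p,k}(1)(y)\qquad
\mbox{for all } 0\leq p\leq k\leq n\mbox{ and } x,y\in S_p .
$$
\end{itemize}

\begin{theo}\label{main}
Under (A1), let $n\geq0$, $N\geq1$ and $\kappa=1+(\rho_n-1)/N$. Every function $f\geq0$
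on $S_n$ satisfies
\begin{equation}\label{twosided}
\kappa^{-n}\,\eta_n(f)\leq\EE\big(m(\xi_n)(f)\big)\leq\kappa^{n}\,\eta_n(f)
\end{equation}
and
\begin{equation}\label{equal}
\EE\big(m(\xi_n)(f)\big)=\EE\big(m(\xi'_n)\HH_{n,m(\xi')}(f)\big).
\end{equation}
If $N\geq(\rho_n-1)n$, it follows that
\begin{equation}\label{linear}
\Big(1-(\rho_n-1)\frac nN\Big)\eta_n(f)\leq\EE\big(m(\xi_n)(f)\big)
\leq\Big(1+2(\rho_n-1)\frac nN\Big)\eta_n(f),
\end{equation}
and that every $f\in\mathbb{L}_1(\eta_n)$ satisfies (\ref{equal}) and
\begin{equation}\label{bias}
\big|\EE\big(m(\xi_n)(f)\big)-\eta_n(f)\big|\leq2(\rho_n-1)\,\frac nN\;\eta_n(|f|).
\end{equation}
\end{theo}

\begin{rem}
Theorem 3.3 of \cite{cdj} consists of (\ref{equal})--(\ref{bias}) for $N\geq c_2n$, with
$\rho_n-1$ and $2(\rho_n-1)$ replaced respectively by
$$
c_1=\rho_n^2-1\quad\mbox{and}\quad c_2=2c_1\big(2c_1(c_1+1)+1\big).
$$
Since $c_1\geq\rho_n-1$ and $c_2\geq2(\rho_n-1)$, it is contained in Theorem~\ref{main}.
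The factor $\kappa^{-n}$ is the best possible for every $n$, $N$ and $\rho_n$; see
Appendix~\ref{app:sharp}.
\end{rem}

\subsection{Propagation of Chaos Estimates}

The method extends to blocks of particles, as shown in Appendix~\ref{app:chaos}.

\begin{theo}\label{chaos}
In the setting of Theorem~\ref{main}, every $1\leq q\leq N$ and $f\geq0$ satisfy
$$
\kappa^{-qn}\,\eta_n(f)^q\leq\EE\Big(\prod_{i=1}^qf(\xi_n^i)\Big)
\leq\kappa^{q^2n}\Big[\eta_n(f)^q+\binom q2\rho_n\frac nN\,\eta_n(f^q)\Big].
$$
Consequently, with $a=4q^2\rho_n$ and for $N\geq an$, this expectation lies between
$(1-an/N)\,\eta_n(f)^q$ and $\eta_n(f)^q+a\,(n/N)\,\eta_n(f^q)$.
\end{theo}

\section{Ratio and Semigroup Estimates}\label{sec:semi}

\subsection{A One Step Lemma}

\begin{lem}\label{ratio}
Let $X=(X^1,\ldots,X^N)$ be independent random variables with common law $\mu$. Let $g$
be a function with values in $(0,\infty)$ such that $g(x)\leq\rho\,g(y)$ for all $x,y$,
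and put $\kappa=1+(\rho-1)/N$. Then, for every $f\geq0$,
$$
\kappa^{-1}\,\frac{\mu(f)}{\mu(g)}\leq\EE\left(\frac{m(X)(f)}{m(X)(g)}\right)
\leq\kappa\,\frac{\mu(f)}{\mu(g)} .
$$
\end{lem}

\proof
Set $T=g(X^2)+\cdots+g(X^N)$. By symmetry and independence,
\begin{equation}\label{weight}
\EE\left(\frac{m(X)(f)}{m(X)(g)}\right)=\EE\left(\frac{Nf(X^1)}{g(X^1)+T}\right)=\mu(wf),
\qquad w(x):=\EE\left(\frac N{g(x)+T}\right).
\end{equation}
The choice $f=g$ shows that $\mu(wg)=1$, so that
$$
\inf w\leq1/\mu(g)\leq\sup w .
$$
Moreover, for all $x,y$,
\begin{equation}\label{replace}
\frac{g(y)+T}{g(x)+T}=1+\frac{g(y)-g(x)}{g(x)+T}\leq1+\frac{(\rho-1)\inf g}{N\inf g}=\kappa ,
\end{equation}
so that $\sup w\leq\kappa\inf w$. Hence $\kappa^{-1}/\mu(g)\leq w\leq\kappa/\mu(g)$, and
the lemma follows from (\ref{weight}).
\cqfd

\subsection{Proof of Theorem~\ref{main}}

\noindent{\bf Proof of (\ref{twosided}):}
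Put $\pi_p=\Phi_{p,n}(\mu_p)$ for $0\leq p\leq n$. By (\ref{flow}) and
(\ref{particles}), for $p<n$,
\begin{equation}\label{pi}
\pi_p(f)=\frac{\mu_p(Q_{p,n}(f))}{\mu_p(Q_{p,n}(1))}
\quad\mbox{and}\quad
\pi_{p+1}(f)=\frac{m(\xi_p)(Q_{p,n}(f))}{m(\xi_p)(Q_{p,n}(1))} .
\end{equation}
Given the earlier generations, $\xi_p$ is an independent sample from $\mu_p$. By (A1),
Lemma~\ref{ratio} applies conditionally, with $g=Q_{p,n}(1)$ and with $Q_{p,n}(f)$ in
place of $f$. Taking expectations,
\begin{equation}\label{step}
\kappa^{-1}\,\EE(\pi_p(f))\leq\EE(\pi_{p+1}(f))\leq\kappa\,\EE(\pi_p(f)).
\end{equation}
These $n$ inequalities give (\ref{twosided}), because $\pi_0=\eta_n$ and
$\EE(\pi_n(f))=\EE(\mu_n(f))=\EE(m(\xi_n)(f))$.

\medskip
\noindent{\bf Proof of (\ref{equal}):}
The path $\xi_p^i$ is drawn by choosing a parent index $A_p^i$ and appending a point
$\xi_p^{\prime i}$ to the path of that parent. Given the past, the $N$ pairs
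$(A_p^i,\xi_p^{\prime i})$ are independent, and each falls in $\{j\}\times dy$ with
probability
$$
\frac{H'_p(\xi_{p-1}^{\prime j},y)\,\nu'_p(dy)}{\sum_kG'_{p-1}(\xi_{p-1}^{\prime k})}
=\Phi'_p(m(\xi'_{p-1}))(dy)\;b_p(j\,|\,y),
\qquad
b_p(j\,|\,y):=\frac{H'_p(\xi_{p-1}^{\prime j},y)}{\sum_kH'_p(\xi_{p-1}^{\prime k},y)} .
$$
(The last denominator is positive and finite for $\Phi'_p(m(\xi'_{p-1}))$-almost every
$y$.) Multiply these factors over $i$ and $p$ to form the joint law of all points and
parents. Each parent index enters only through its own factor $b_p$, which sums to one.
Thus, given $\xi'=(\xi'_0,\ldots,\xi'_n)$, the $A_p^i$ are independent with laws
$b_p(\cdot\,|\,\xi_p^{\prime i})$.

Let $I_n$ be an independent uniform index and set $I_{p-1}=A_p^{I_p}$. Then
$$
\PP(I_0=i_0,\ldots,I_n=i_n\mid\xi')=\frac1N\prod_{p=1}^nb_p(i_{p-1}\,|\,\xi_p^{\prime i_p}),
$$
which says that $\xi_n^{I_n}=(\xi_0^{\prime I_0},\ldots,\xi_n^{\prime I_n})$ has
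conditional law (\ref{backward}). Both sides of (\ref{equal}) therefore equal
$\EE(f(\xi_n^{I_n}))$.

\medskip
\noindent{\bf Proof of (\ref{linear}) and (\ref{bias}):}
If $t=(\rho_n-1)n/N\leq1$, then $\kappa^n\leq e^t\leq1+2t$ and
$\kappa^{-n}\geq e^{-t}\geq1-t$, which gives (\ref{linear}). For
$f\in\mathbb{L}_1(\eta_n)$, apply (\ref{equal}) and (\ref{linear}) to the positive and
negative parts of $f$ and subtract.
\cqfd

\appendix

\section{Proof of Theorem~\ref{chaos}}\label{app:chaos}

\begin{lem}\label{ratioq}
In the setting of Lemma~\ref{ratio}, for $1\leq q\leq N$ and bounded $h\geq0$,
$$
\EE\left[\left(\frac{m(X)(gh)}{m(X)(g)}\right)^q\right]
\leq\kappa^{q^2}\left(\frac{\mu(gh)}{\mu(g)}\right)^q
+\binom q2\frac\rho N\;\EE\left(\frac{m(X)(gh^q)}{m(X)(g)}\right).
$$
\end{lem}

\proof
Given $X$, draw independent indices $J_1,\ldots,J_q$, each equal to $i$ with probability
$g(X^i)/\sum_jg(X^j)\leq\rho/N$. The left side is the mean of $Y=\prod_kh(X^{J_k})$. Let
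$D$ be the event that the indices are distinct. As in (\ref{weight}),
$\EE(Y1_D)=\mu^{\otimes q}\big(w_q\,(gh)^{\otimes q}\big)$, where
$$
w_q(x^1,\ldots,x^q)=\frac{N!}{(N-q)!}\;
\EE\Big[\Big(\sum_{k\leq q}g(x^k)+\sum_{j>q}g(X^j)\Big)^{-q}\Big].
$$
The choice $h=1$ gives $\mu(g)^q\inf w_q\leq\PP(D)\leq1$. Changing the $q$ coordinates
one at a time, as in (\ref{replace}), gives $\sup w_q\leq\kappa^{q^2}\inf w_q$. So
$\EE(Y1_D)$ is at most the first term on the right.

By the arithmetic-geometric mean inequality and symmetry,
$\EE(Y1_{D^c})\leq\EE(h(X^{J_1})^q1_{D^c})$. A union bound over pairs gives
$\PP(D^c\mid X,J_1)\leq\binom q2\rho/N$. So $\EE(Y1_{D^c})$ is at most the second term.
\cqfd

\noindent{\bf Proof of Theorem~\ref{chaos}:}
By monotone convergence we may take $f$ bounded. Put $u_p=\EE(\pi_p(f)^q)$. Then
$u_0=\eta_n(f)^q$, and $u_n=\EE\big(\prod_{i\leq q}f(\xi_n^i)\big)$ by conditional
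independence. The lower bound follows from (\ref{twosided}) and Jensen's inequality
$u_n\geq[\EE(\pi_n(f))]^q$.

For the upper bound, take $g=Q_{p,n}(1)$ and $h=Q_{p,n}(f)/g$, so that
$gh^q\leq Q_{p,n}(f^q)$ by Jensen's inequality. Lemma~\ref{ratioq}, applied conditionally
to (\ref{pi}), gives
$$
u_{p+1}\leq\kappa^{q^2}u_p+\binom q2\frac{\rho_n}N\,\EE(\pi_{p+1}(f^q)),
$$
and $\EE(\pi_{p+1}(f^q))\leq\kappa^{p+1}\eta_n(f^q)$ by (\ref{step}). Divide by
$\kappa^{q^2(p+1)}$ and sum over $0\leq p<n$.

Finally, if $N\geq an$, then $s=q^2\rho_nn/N\leq1$. The last assertion follows from
$\kappa^{-qn}\geq1-s$, $\kappa^{q^2n}\leq1+2s\leq3$, $\binom q2\rho_nn/N\leq s/2$ and
$\eta_n(f)^q\leq\eta_n(f^q)$.
\cqfd

\section{Optimality of the Lower Bound}\label{app:sharp}

Let $\mu$ be the law on $\{0,1\}$ with $\mu(\{1\})=\epsilon>0$, and let $g(0)=1$ and
$g(1)=\rho\geq1$. Consider the historical model with $S'_p=\{0,1\}$,
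$\eta_0=M'_p(x,\cdot)=\nu'_p=\mu$ and $G'_p=g$. Condition (A1) holds with $\rho_n=\rho$,
all the $\xi_p^{\prime i}$ are independent with law $\mu$, and $H'_p(x,y)=g(x)$.

Let $f$ be the indicator of $\{x_0=\cdots=x_{n-1}=1\}$, so that
$\eta_n(f)=(\epsilon\rho/\mu(g))^n$. By (\ref{equal}), (\ref{backward}) and (\ref{weight}),
$$
\EE\big(m(\xi_n)(f)\big)
=\prod_{p=0}^{n-1}\EE\left(\frac{m(\xi'_p)(g1_{\{1\}})}{m(\xi'_p)(g)}\right)
=\big(\epsilon\rho\,w(1)\big)^n .
$$
As $\epsilon\to0$, we have $\mu(g)\to1$ and $w(1)\to N/(\rho+N-1)=\kappa^{-1}$. Hence
$\EE(m(\xi_n)(f))/\eta_n(f)\to\kappa^{-n}$.

\end{document}
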